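# The 𝒰-Lagrangians of Nonleading Eigenvalues under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the $k$th largest eigenvalue of an affine family of real symmetric matrices at a point where it is not the first in its group of equal eigenvalues. Huang, Lu, Yuan and Li left the $\mathcal{VU}$-theory of this case open. Under strict complementarity, and with no bound on the order of the matrices or on $\dim\mathcal V$, we determine exactly which germs occur as $\mathcal U$-Lagrangians. Up to an affine term, they are the semialgebraic germs $\ell$ with $\ell(ts)=t^2h(t,s)$, where $t$ is real, $s$ is a unit vector and $h$ is Lipschitz. Those with quadratic growth all occur for the second largest eigenvalue at its unique global minimizer. We also show that no first-order condition can take over the role of transversality. If $\dim\mathcal U\ge2$ and the multiplicity is less than half the order of the matrices, then for all strictly complementary first-order data and almost all couplings with the other eigenvectors, there is no $\mathcal U$-Hessian. As an application, every Lipschitz semialgebraic function on a compact set is a partial minimum of the second largest eigenvalue of an affine family.

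**KEYWORDS** $\mathcal{VU}$-decomposition; $\mathcal U$-Lagrangian; $\mathcal U$-Hessian; nonleading eigenvalue; semialgebraic function

**MATHEMATICAL SUBJECT CLASSIFICATION** 49J52; 15A18; 14P10; 65K10

## 1. Introduction

An eigenvalue of a symmetric matrix usually loses its smoothness where it becomes multiple, and optimization tends to drive eigenvalues to such points. Fast local methods therefore look for smoothness along a submanifold, as in the work of Shapiro and Fan [1]. The $\mathcal{VU}$-theory of Lemaréchal, Oustry and Sagastizábal [2] does this by minimizing over a subspace $\mathcal V$ of nonsmooth directions. What remains is a function on $\mathcal U=\mathcal V^\perp$, the $\mathcal U$-Lagrangian. Oustry [3] proved that it is smooth for the largest eigenvalue under transversality and strict complementarity.

Huang, Lu, Yuan and Li [4] developed this approach for sums of the largest eigenvalues. They also applied it to a single eigenvalue that is *leading*, that is, first in its group of equal eigenvalues. Their scheme for that case is a Newton step with the $\mathcal U$-Hessian, and their last section leaves the other eigenvalues of the group for future work. The purpose of this article is to find how much of the theory extends to them. The model problem is

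$$(P)\qquad \min_{x\in\mathbb R^m} f(x):=\lambda_k(A(x)),\qquad A(x)=A_0+\mathscr Ax,$$

where $A$ is affine with values in the real symmetric $n\times n$ matrices.

First- and second-order directional derivatives are known for all eigenvalues [5, 6]. On the space of matrices, only leading eigenvalues are Clarke regular [7], and the twice epi-differentiability results for a single eigenvalue in [8] and [9, Theorem 5.3] concern leading ones. Liu [10] studies the $\mathcal U$-Hessian of partly smooth functions. Berkolaiko and Zelenko [11] treat all eigenvalues of generic families and show that their local minima are leading. The nonleading case thus belongs to nongeneric families, and these results do not describe its $\mathcal U$-Lagrangians.

We assume strict complementarity in the form of Definition 2.1 and prove the following.

1. The $\mathcal U$-Lagrangian always has an expansion with an even, 2-homogeneous second-order term and a cubic remainder. More precisely, after its affine part is removed, it is *admissible* in the sense of Definition 2.2 (Theorem 3.1).
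2. Nothing more is true in general. Every admissible germ is exactly the $\mathcal U$-Lagrangian of an eigenvalue in any prescribed nonleading position, for suitable $n$, $m$ and $k$. If the germ grows quadratically, $k=2$ suffices (Theorem 4.1).
3. Restricting the first-order data does not help. Suppose that the eigenvalue is nonleading, its multiplicity is less than $n/2$, and $\dim\mathcal U\ge2$. Then the $\mathcal U$-Hessian fails to exist for almost every choice of the block that couples its eigenspace to the other eigenvectors (Theorem 3.2).

The second-order term in the first result comes from standard perturbation formulas, as in [6]. The main contributions are the second and third results. The construction uses three familiar devices: the rank-one lifting of polynomial equations [12], exact penalization [13], and uniformization by resolution of singularities [14, 15].

Section 2 fixes the notation and collects the tools. Section 3 gives the expansion and the generic absence of the $\mathcal U$-Hessian. Section 4 contains the construction, and Section 5 applies it to partial minimization of the second eigenvalue. Section 6 lists what remains open.

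## 2. Preparation and preliminary results

### 2.1. Basic notation and terminology

The space $S_n$ of symmetric $n\times n$ matrices carries the scalar product $\langle X,Y\rangle=\operatorname{tr}XY$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We use the Euclidean norm for vectors and the spectral norm for matrices, so that each $\lambda_j$ is 1-Lipschitz. The Moore–Penrose inverse of $X$ is $X^\dagger$, and $X^{\oplus j}$ is the direct sum of $j$ copies of $X$. The letters $K,K_1,K_2,\dots$ denote positive constants and are reused from one proof to another.

Fix $\bar x$ and suppose that the eigenvalues of $A(\bar x)$ equal to $f(\bar x)$ are $\lambda_{p+1},\dots,\lambda_q$. We call $r=q-p$ the *multiplicity* and $i=k-p$ the *position*. The eigenvalue is leading when $i=1$. Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of the eigenspace. As in [4, (3.1) and (3.6)], put

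$$H(x)=Q^T(\mathscr Ax)Q,\qquad \mathcal U=\{x:H(x)\in\mathbb RI_r\},\qquad \mathcal V=\mathcal U^\perp .$$

The directional derivative of $f$ is $f'(\bar x;x)=\lambda_i(H(x))$ [5].

**Definition 2.1.** Strict complementarity **(SC)** holds at $(\bar x,g)$ if, for some $c>0$,

$$\lambda_i(H(x))\ge\langle g,x\rangle+c\|x_{\mathcal V}\|\qquad\text{for all }x\in\mathbb R^m .$$

This says that a neighborhood of $g$ in $g+\mathcal V$ consists of Fréchet subgradients. For $i=1$ it is the usual condition $g\in\operatorname{ri}\partial f(\bar x)$.

Since $f$ need not be convex, we use the local $\mathcal U$-Lagrangian (compare [10])

$$L_{\mathcal U}(u)=\min\{f(\bar x+u+v)-\langle g,v\rangle: v\in\mathcal V,\ \|v\|\le\delta\},\qquad u\in\mathcal U,$$

with $\delta>0$ small. The set of minimizers is denoted by $w(u)$. We say that a *$\mathcal U$-Hessian exists* if, for some symmetric $M$,

$$L_{\mathcal U}(u)=f(\bar x)+\langle g,u\rangle+\tfrac12\langle Mu,u\rangle+o(\|u\|^2).$$

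Assume (SC). Applying it to $\pm u$ gives $H(u)=\langle g,u\rangle I$ for $u\in\mathcal U$. Replacing $A(x)$ by $A(\bar x+x)-(f(\bar x)+\langle g,x\rangle)I$ changes $L_{\mathcal U}$ by an affine function only. We may therefore assume that the problem is *normalized*:

$$\bar x=0,\qquad f(0)=0,\qquad g=0,\qquad H|_{\mathcal U}=0 .$$

**Definition 2.2.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\geq1$. A function $\ell$ defined near $0\in\mathbb R^d$ is *admissible* if, for some $\vartheta>0$, it is semialgebraic on the ball $\|u\|\le\vartheta$ and

$$\ell(ts)=t^2h(t,s),\qquad (t,s)\in[-\vartheta,\vartheta]\times\mathbb S,$$

with $h$ Lipschitz on this set.

By continuity, $h$ is then semialgebraic and $h(-t,-s)=h(t,s)$.

### 2.2. Auxiliary results

We use the following facts about semialgebraic sets and maps [16, 17].

- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
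- A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- A semialgebraic map on an open set is $C^\infty$ on a dense open semialgebraic subset.
- A semialgebraic set with empty interior is nowhere dense and has measure zero.
- A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_j\ge0\}$ with polynomials $g_1,\dots,g_j$.

We also need the real form of Hironaka's resolution theorem.

**Theorem 2.1** [14]. *For every irreducible real algebraic set $Z$ there are a nonsingular real algebraic set $Z'$ and a proper regular map $Z'\to Z$ whose image contains all nonsingular points of $Z$.*

The first lemma is standard perturbation theory [18].

**Lemma 2.1.** *Let the symmetric matrix $X$ have $\pi$ positive eigenvalues, and let the $\rho\ge1$ columns of $P$ be an orthonormal basis of $\ker X$. There is a real analytic map $\Phi$ into $S_\rho$, defined for small symmetric $\Delta$, such that $\lambda_{\pi+j}(X+\Delta)=\lambda_j(\Phi(\Delta))$ for $1\le j\le\rho$ and*

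$$\Phi(\Delta)=P^T\Delta P-P^T\Delta X^\dagger\Delta P+O(\|\Delta\|^3).$$

*Proof.* The spectral projector $\Pi$ of $X+\Delta$ for its $\rho$ eigenvalues near zero is analytic in $\Delta$, and

$$\Pi=PP^T-X^\dagger\Delta PP^T-PP^T\Delta X^\dagger+O(\|\Delta\|^2).$$

Hence $P_\Delta=\Pi P(P^T\Pi P)^{-1/2}=P-X^\dagger\Delta P+O(\|\Delta\|^2)$ is an analytic orthonormal basis of its range. Take $\Phi(\Delta)=P_\Delta^T(X+\Delta)P_\Delta$ and expand, using $XP=0$. ∎

**Lemma 2.2.** *Let $\mathcal K\subset S_\rho$ be a subspace with $\mathcal K+\mathbb RI=S_\rho$, and suppose that $\lambda_j\ge0$ on $\mathcal K$. Then $j=1$, and $\mathcal K=Y^\perp$ for some $Y\succeq0$ with $\operatorname{tr}Y=1$.*

*Proof.* The subspace contains no negative definite matrix. By separation it lies in such a hyperplane $Y^\perp$, and equality follows by dimension. Let $y$ be a unit eigenvector for $\lambda_1(Y)$. The matrix $yy^T/\lambda_1(Y)-I$ belongs to $\mathcal K$, and all its eigenvalues after the first equal $-1$. Thus $j=1$. ∎

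The transversality condition **(T)** of [4] reads $\operatorname{range}H+\mathbb RI=S_r$. By Lemma 2.2, (T) and (SC) never hold together when $i\ge2$. This is a first-order version of [11, Corollary 2.4].

## 3. Second-order expansion and the 𝒰-Hessian

Throughout this section the problem is normalized and satisfies (SC), and $\mathcal U\ne\{0\}$.

### 3.1. Expansion of the 𝒰-Lagrangian

Put $\mathcal H=H(\mathcal V)$ and

$$C(u)=-Q^T(\mathscr Au)A_0^\dagger(\mathscr Au)Q,\qquad \varphi(C)=\min_{B\in\mathcal H}\lambda_i(B+C)\quad(C\in S_r).$$

The minimum is attained because of (SC). The function $\varphi$ is Lipschitz, semialgebraic and positively homogeneous.

**Theorem 3.1.** *Let $\delta$ be sufficiently small. Then $\sup_{v\in w(u)}\|v\|=O(\|u\|^2)$, the function $L_{\mathcal U}$ is admissible, and*

$$L_{\mathcal U}(u)=\varphi(C(u))+O(\|u\|^3).\tag{3.1}$$

*In particular, the germ of $L_{\mathcal U}$ does not depend on $\delta$, and a $\mathcal U$-Hessian exists if and only if $\varphi(C(\cdot))$ is a quadratic form on $\mathcal U$.*

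*Proof.* Apply Lemma 2.1 to $A_0$. Near zero we have $f(x)=\lambda_i(\Phi(\mathscr Ax))$ and $\|\Phi(\mathscr Ax)-H(x)\|\le K_1\|x\|^2$. Choose $\delta\le c/(2K_1)$ so that both relations hold for $\|x\|\le2\delta$. For $u\in\mathcal U$ and $v\in\mathcal V$ of norm at most $\delta$,

$$f(u+v)\ge\frac c2\|v\|-K_1\|u\|^2,\qquad f(u)\le K_1\|u\|^2 .$$

Every $v\in w(u)$ therefore satisfies $\|v\|\le K\|u\|^2$ with $K=4K_1/c$.

Since $H$ vanishes on $\mathcal U$, for $s\in\mathcal U$ and $z\in\mathcal V$ we can write

$$\Phi(\mathscr A(ts+t^2z))=t^2\Psi(t,s,z),\qquad \Psi(0,s,z)=H(z)+C(s),$$

with $\Psi$ analytic. For small $|t|$ and $\|s\|=1$ it follows that $L_{\mathcal U}(ts)=t^2h(t,s)$, where

$$h(t,s)=\min_{z\in\mathcal V,\ \|z\|\le K}\lambda_i(\Psi(t,s,z)).\tag{3.2}$$

This is a minimum of uniformly Lipschitz functions, so it is Lipschitz. The function $L_{\mathcal U}$ is semialgebraic by its definition.

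Finally, $\|C(s)\|\le K_1$, so every minimizer of $\lambda_i(H(z)+C(s))$ over $\mathcal V$ has norm at most $2K_1/c$. Hence $h(0,s)=\varphi(C(s))$, which gives (3.1). The last assertion follows by homogeneity. ∎

If $i=1$ and (T) holds, then $\mathcal H=Y^\perp$ by Lemma 2.2 and $\varphi(C)=\langle Y,C\rangle$. In this case (3.1) gives the known $\mathcal U$-Hessian. For $i=2$, even a continuous track may be missing.

**Example 3.1.** Let $k=2$ and

$$A(u_1,u_2,v)=\begin{pmatrix}v&u_1\\u_1&-1\end{pmatrix}\oplus\begin{pmatrix}-v&u_2\\u_2&-1\end{pmatrix}\oplus\begin{pmatrix}v&0\\0&-v\end{pmatrix}.$$

Here $\lambda_2(H(u,v))=|v|$, so (SC) holds at the origin with $\mathcal U=\mathbb R^2$. The matrix $H(z)+C(s)$ has eigenvalues $z+s_1^2$, $-z+s_2^2$, $z$ and $-z$. Thus

$$L_{\mathcal U}(u)=\tfrac12\min\{u_1^2,u_2^2\}+O(\|u\|^3).$$

Consider the arc $s=(\cos\alpha,\sin\alpha)$, $\pi/6\le\alpha\le\pi/3$. At $t=0$, the minimizers in (3.2) are $z=s_2^2/2$ when $s_2\le s_1$ and $z=-s_1^2/2$ when $s_1\le s_2$. By compactness, for small $t>0$ the minimizers remain nonzero on the arc, positive at one end and negative at the other. So $w$ has no continuous selection on any neighborhood of zero.

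### 3.2. Generic absence of the 𝒰-Hessian

One might hope that a suitable condition on $\mathcal H$ makes $\varphi$ linear, at least on some open cone. This never happens.

**Proposition 3.1.** *If $i\ge2$, then $\varphi$ is not affine on any nonempty open subset of $S_r$.*

*Proof.* Suppose that $\varphi$ has constant gradient $Z$ on an open ball $O$. Choose a semialgebraic minimizer $B(C)\in\mathcal H$ and put

$$X(C)=B(C)+C-\varphi(C)I .$$

After replacing $O$ by a smaller ball, $B$ is smooth and $X(C)$ has constant inertia. Let it have $\pi$ positive and $\rho$ zero eigenvalues, so that $\pi<i\le\pi+\rho$.

Fix $C\in O$, write $X=X(C)$, and let $P$ be an orthonormal basis of $\ker X$. By minimality,

$$\lambda_i(X+B)\ge0\qquad\text{for all }B\in\mathcal H.\tag{3.3}$$

Since the inertia is constant, Lemma 2.1 shows that every derivative of $X(\cdot)$ has zero compression to $\ker X$. That is,

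$$P^T(B'[\Gamma]+\Gamma)P=\langle Z,\Gamma\rangle I_\rho\qquad\text{for all }\Gamma\in S_r,\tag{3.4}$$

where $B'[\Gamma]\in\mathcal H$ is the derivative of $B$ at $C$ in the direction $\Gamma$.

Let $\mathcal K=P^T\mathcal HP$. By (3.4), $\mathcal K+\mathbb RI=S_\rho$. By (3.3) and Lemma 2.1, $\lambda_{i-\pi}\ge0$ on $\mathcal K$. Lemma 2.2 now gives

$$\pi=i-1\ge1,\qquad \mathcal K=Y^\perp,\qquad Y\succeq0,\qquad\operatorname{tr}Y=1 .$$

Taking the scalar product of (3.4) with $Y$, we get $Z=PYP^T$. As $C$ was arbitrary, $X(C)Z=0$ throughout $O$. Differentiation yields

$$(B'[\Gamma]+\Gamma-\langle Z,\Gamma\rangle I)Z=0.\tag{3.5}$$

Because $\pi\ge1$, there is a unit vector $e$ with $Xe=\xi e$ and $\xi>0$. It satisfies $P^Te=0$ and $Ze=0$. Take $z$ with $z^TZz>0$, and set

$$\Gamma=-(ez^T+ze^T),\qquad B_1=B'[\Gamma].$$

Then $\langle Z,\Gamma\rangle=0$ and $P^T\Gamma P=0$. Equations (3.4) and (3.5) become $P^TB_1P=0$ and $B_1Z=ez^TZ$. Consequently $B_1ZB_1=(z^TZz)ee^T$, and

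$$\gamma:=\langle Y,P^TB_1X^\dagger B_1P\rangle=\operatorname{tr}(X^\dagger B_1ZB_1)=\frac{z^TZz}{\xi}>0 .$$

The matrix $P^TB_1X^\dagger B_1P-\gamma I$ is orthogonal to $Y$, so it equals $P^TB_2P$ for some $B_2\in\mathcal H$. Lemma 2.1, applied to $X$, gives

$$\Phi(tB_1+t^2B_2)=-\gamma t^2I+O(|t|^3).$$

Thus $\lambda_i(X+tB_1+t^2B_2)<0$ for small $t\ne0$, contrary to (3.3). ∎

Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$ of eigenvectors of $A_0$. The *coupling* is the linear map

$$W:\mathcal U\to\mathbb R^{(n-r)\times r},\qquad W(u)=Q_\perp^T(\mathscr Au)Q .$$

With the nonsingular diagonal matrix $D=-(Q_\perp^TA_0Q_\perp)^{-1}$, we have $C(u)=W(u)^TDW(u)$.

We may replace this block of $\mathscr A|_{\mathcal U}$, together with its transpose, by any other linear map while keeping all remaining blocks. Doing so changes none of $A_0$, $H$, $\mathcal U$, $\mathcal V$ and $f'(0;\cdot)$, and it preserves (SC).

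**Theorem 3.2.** *Assume (SC), $i\ge2$, $\dim\mathcal U\ge2$ and $n>2r$. The couplings for which a $\mathcal U$-Hessian exists form a closed, nowhere dense set of measure zero.*

*Proof.* Put $\psi(Y)=\varphi(Y^TDY)$ for $Y\in\mathbb R^{(n-r)\times r}$. By Theorem 3.1, the set consists of those $W$ for which $\psi\circ W$ is a quadratic form. It is closed and semialgebraic, so it suffices to show that its interior is empty.

Suppose otherwise, and consider the values of $W$ on two independent vectors of $\mathcal U$. We obtain nonempty open sets $O_1,O_2$ such that $t\mapsto\psi(Y+t\Delta)$ is a polynomial of degree at most two whenever $Y\in O_1$ and $\Delta\in O_2$.

The matrix $Y^TDY$ is nonsingular on a dense open set, and there the map $Y\mapsto Y^TDY$ is a submersion. Hence we can shrink $O_1$ to a ball whose image is an open connected set of nonsingular matrices on which $\varphi$ is smooth. At each point of $O_1$, the cubic form given by the third derivative of $\psi$ vanishes on $O_2$, and therefore vanishes identically. It follows that

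$$\nabla\psi(Y)=2DYZ(Y),\qquad Z(Y):=\nabla\varphi(Y^TDY),$$

is affine on $O_1$. Differentiating twice in an arbitrary direction $\Delta$ gives

$$2\Delta Z'[\Delta]+YZ''[\Delta,\Delta]=0.\tag{3.6}$$

Since $n-r>r$ and $Y^TDY$ is nonsingular, the $D$-orthogonal complement of the range of $Y$ is nonzero and nondegenerate. So there is a vector $\eta$ with $Y^TD\eta=0$ and $\eta^TD\eta\ne0$. Multiplying (3.6) on the left by $\eta^TD$, we find

$$\eta^TD\Delta\,Z'[\Delta]=0\qquad\text{for all }\Delta .$$

The matrix $Z'[\Delta]$ depends on $\Delta$ only through $Y^TD\Delta+\Delta^TDY$. It is thus unchanged when $\Delta$ is replaced by $\Delta+\eta b^T$, $b\in\mathbb R^r$. Subtracting the two resulting identities gives $(\eta^TD\eta)\,b^TZ'[\Delta]=0$ for all $b$.

Hence $Z'=0$ on $O_1$, and $\varphi$ is affine on the image of $O_1$. This contradicts Proposition 3.1. ∎

**Remark 3.1.** Neither dimension assumption can simply be dropped. If $\dim\mathcal U=1$, then $\varphi(C(u))$ is always a quadratic form. If $n=r+1$ and $A(u)=\left(\begin{smallmatrix}0&W(u)^T\\W(u)&1\end{smallmatrix}\right)$, then

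$$\lambda_n(A(u))=\tfrac12\left(1-\sqrt{1+4\|W(u)\|^2}\right)$$

has position $r$ at the origin and is smooth for every $W$.

The superlinear convergence proof in [4, Theorem 5.2] rests on a one-step estimate for a $\mathcal U$-step with a fixed matrix. In the present setting, generically no matrix provides that estimate.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, let the coupling lie outside its exceptional set. Then no nonsingular symmetric $M$ satisfies*

$$\|u-M^{-1}\nabla L_{\mathcal U}(u)\|=o(\|u\|)$$

*as $u\to0$ through the points where $L_{\mathcal U}$ is differentiable.*

*Proof.* Otherwise the locally Lipschitz function $L_{\mathcal U}(u)-\frac12\langle Mu,u\rangle$ has gradient $o(\|u\|)$ almost everywhere. Its Lipschitz constant on the ball of radius $t$ is then $o(t)$. Thus $M$ would be a $\mathcal U$-Hessian. ∎

## 4. Realization of the admissible functions

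### 4.1. Lifting with a linear error bound

To reproduce a function exactly by a penalty, we need equations whose residuals bound the distance to their solution set linearly. Call a nonempty compact set $Y\subset\mathbb R^b$ *well defined* by polynomials $g_1,\dots,g_N$ if they vanish on $Y$ and, on every bounded subset of $\mathbb R^b$,

$$\operatorname{dist}(z,Y)\le K\max_j|g_j(z)|$$

for some $K$. The following lemma is an algebraic form of the uniformization theorem [15].

**Lemma 4.1.** *Every nonempty compact semialgebraic set $G\subset\mathbb R^a$ is the projection, onto the first $a$ coordinates, of a well defined compact set.*

*Proof.* Write $G$ as a finite union of sets given by nonstrict polynomial inequalities. Squared slack variables turn each of them into a projection of a compact algebraic set. Apply Theorem 2.1 to the irreducible components, and repeat with their singular loci, which have smaller dimension. This expresses $G$ as a finite union of images of compact nonsingular algebraic sets under regular maps. Passing to graphs, we may take these maps to be the projection onto the first $a$ coordinates.

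A compact nonsingular algebraic set is well defined by generators of its ideal. Indeed, near each of its points it is the zero set of some of the generators, with independent gradients. The inverse function theorem gives the bound locally, and compactness gives it on bounded sets.

Append constant coordinates to these sets so that they lie in one space and are pairwise disjoint. They remain well defined. If disjoint compact sets $Y,Y'$ are well defined by $(g_j)$ and $(g'_l)$, their union is well defined by the products $g_jg'_l$. This is because $\max\{\operatorname{dist}(z,Y),\operatorname{dist}(z,Y')\}$ is bounded away from zero. ∎

**Lemma 4.2.** *Let $G\subset\mathbb R^a$ be nonempty, compact and semialgebraic. There are $\nu\ge2$, a constant $K$, a linear map $E:S_\nu\to\mathbb R^a$ and a linear symmetric-matrix-valued map $T$ on $S_\nu$ such that*

$$\varrho(X):=\max\{\lambda_2(X),\lambda_1(T(X))\}$$

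*is nonnegative and has the following properties.*

1. *For each $\gamma\in G$ there is $X_\gamma$ with $E(X_\gamma)=\gamma$, $\varrho(X_\gamma)=0$ and $\|X_\gamma\|\le K$.*
2. *For each $X\in S_\nu$ there are $\tau\ge0$ and $\gamma\in G$ with*
$$\|E(X)-\tau\gamma\|\le K\varrho(X),\qquad \|X\|\le K(\tau+\varrho(X)).$$

*Proof.* Take $Y\subset\mathbb R^b$ and polynomials $g_j(z)=\sum_\alpha g_{j\alpha}z^\alpha$ from Lemma 4.1, all of degree at most $N\ge1$. Let $\mathbf m(z)\in\mathbb R^\nu$ be the vector of monomials $z^\alpha$, $|\alpha|\le N$. Index the entries of $X$ by these multi-indices, and let $e_1,\dots,e_b$ be the unit multi-indices. Consider the linear forms

$$\sum_\alpha g_{j\alpha}X_{0,\alpha}\qquad\text{and}\qquad X_{0,\alpha+e_l}-X_{e_l,\alpha}\quad(|\alpha|<N,\ 1\le l\le b).\tag{4.1}$$

Put $R=\max_{z\in Y}\|\mathbf m(z)\|^2$. Let $T(X)$ be the direct sum of $-X$, the scalar $\operatorname{tr}X-RX_{0,0}$, the forms (4.1) and their negatives. Then $\varrho\ge0$. Let $E(X)=(X_{0,e_1},\dots,X_{0,e_a})$.

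For the first property, take $X_\gamma=\mathbf m(z)\mathbf m(z)^T$, where $z\in Y$ projects to $\gamma$.

For the second, write $\varrho=\varrho(X)$. All eigenvalues of $X$ are at least $-\varrho$, and all but the first are at most $\varrho$. Hence $\|X-yy^T\|\le\varrho$ for some vector $y$. At $yy^T$ the forms (4.1) have modulus at most $K_1\varrho$, and

$$\|y\|^2\le Ry_0^2+K_1\varrho .$$

If $y_0^2\le\varrho$, then $\|X\|\le(R+K_1+1)\varrho$, and $\tau=0$ works with any $\gamma$.

Otherwise put $\tau=y_0^2$, $\zeta=y/y_0$ and $z=(\zeta_{e_1},\dots,\zeta_{e_b})$. Then $\zeta_0=1$, $\|\zeta\|^2\le R+K_1$, and

$$|\zeta_{\alpha+e_l}-z_l\zeta_\alpha|\le K_1\varrho/\tau .$$

Induction on $|\alpha|$ gives $\|\zeta-\mathbf m(z)\|\le K_2\varrho/\tau$. The first forms in (4.1) then give $|g_j(z)|\le K_3\varrho/\tau$. Since $z$ lies in a fixed ball, some $z'\in Y$ satisfies $\|z-z'\|\le K_4\varrho/\tau$.

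Let $\gamma$ be the projection of $z'$. The vector $E(yy^T)$ is $\tau$ times the projection of $z$, so $\|E(yy^T)-\tau\gamma\|\le K_4\varrho$. Both inequalities now follow from $\|X-yy^T\|\le\varrho$ and the bound on $\|y\|^2$. ∎

Such a residual is itself an eigenvalue. For $k\ge2$, $X\in S_\nu$ and any symmetric $F$,

$$\lambda_k\big(X^{\oplus(k-1)}\oplus F^{\oplus k}\big)=\max\{\lambda_2(X),\lambda_1(F)\}.\tag{4.2}$$

Indeed, at most $k-1$ eigenvalues exceed the right-hand side, and at least $k$ are no smaller than it.

### 4.2. Construction of the affine family

The variable $u$ is not allowed to enter the compression $H$. We will let it act through a Schur complement $\Sigma(u)$, which imposes only a one-sided constraint. The next lemma makes that constraint sufficient. Its idea is the familiar relation between monotone homogeneous maps and logarithmic distances on cones [19].

**Lemma 4.3.** *Let $\ell$ be admissible with $h>0$. After decreasing $\vartheta$, there are $\varepsilon>0$, an injective linear matrix function $b(u)$, and an affine diagonal matrix function $J(u)$ with $J(0)=I$, such that the following hold for $\|u\|\le\vartheta$ and $(t,s),(t',s')\in[-\vartheta,\vartheta]\times\mathbb S$.*

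1. *We have $J(u)\succeq\frac12I$. The matrix $\Sigma(u)=b(u)^TJ(u)^{-1}b(u)$ satisfies $\Sigma(ts)=t^2S(t,s)$, where $S$ is continuous and semialgebraic and $S(t,s)\succeq\varepsilon I$.*
2. *If $\tau\ge0$ and $\tau S(t',s')\succeq\Sigma(u)$, then $\tau h(t',s')\ge\ell(u)$.*

*Proof.* Choose $\Lambda\ge1$ with

$$|\log h(t,s)-\log h(t',s')|\le\Lambda(|t-t'|+\|s-s'\|).$$

Put $M=3\sqrt d\,\Lambda$, and choose $\varepsilon\in(0,\frac12]$ with $\log(1+1/\varepsilon)\ge6\Lambda$. Decrease $\vartheta$ so that $M\vartheta\le\frac12$. Define

$$\Sigma(u)=\big(uu^T+\varepsilon\|u\|^2I_d\big)\oplus\bigoplus_{j=1}^d\bigoplus_{\pm}\frac{\|u\|^2}{1\pm Mu_j}.$$

This has the required form. For the first block, stack $u^T,\sqrt\varepsilon\,u_1I_d,\dots,\sqrt\varepsilon\,u_dI_d$ in $b$ and use an identity block in $J$. For each scalar block, use the column $u$ in $b$ and the block $(1\pm Mu_j)I_d$ in $J$. The first assertion follows.

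The second is trivial for $u=0$. Let $u=ts\ne0$, $u'=t's'$ and $\theta=\tau/t^2$, so that $\theta S(t',s')\succeq S(t,s)$. Both $S$ and $h$ are unchanged when $(t',s')$ is replaced by $(-t',-s')$. We may thus assume that the angle $\alpha$ between $s$ and $s'$ lies in $[0,\pi/2]$.

The scalar blocks give $\theta\ge(1\pm Mu_j')/(1\pm Mu_j)$ for both signs and all $j$. Numerators and denominators lie in $[\frac12,\frac32]$, so

$$\log\theta\ge\tfrac23M\max_j|u_j-u_j'|\ge2\Lambda\|u-u'\|.\tag{4.3}$$

If $\alpha>0$, restrict $N=ss^T+\varepsilon I$ and $N'=s's'^T+\varepsilon I$ to the plane spanned by $s$ and $s'$. Both restrictions have determinant $\varepsilon(1+\varepsilon)$. The eigenvalues of $N'^{-1}N$ on this plane are therefore $\omega\ge1$ and $1/\omega$, and computing the trace gives

$$\omega+\frac1\omega=2+\frac{\sin^2\alpha}{\varepsilon(1+\varepsilon)} .$$

The first block implies $\theta\ge\omega$. By concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and the inequality $\|s-s'\|\le\sqrt2\sin\alpha$,

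$$\log\theta\ge2\operatorname{arsinh}\frac{\sin\alpha}{2\sqrt{\varepsilon(1+\varepsilon)}}\ge\sin\alpha\,\log\Big(1+\frac1\varepsilon\Big)\ge4\Lambda\|s-s'\|.\tag{4.4}$$

For $\alpha=0$, (4.4) follows from (4.3).

Finally, $|t-t'|=\|ts-t's\|\le\|u-u'\|+\|s-s'\|$. Averaging (4.3) and (4.4), we obtain

$$\log\theta\ge\Lambda(|t-t'|+\|s-s'\|)\ge\log h(t,s)-\log h(t',s').$$

This is the second assertion. ∎

**Theorem 4.1.** *Let $d\ge1$ and $i\ge2$. For a function $\ell$ defined near $0\in\mathbb R^d$, the following are equivalent.*

1. *The function $\ell$ is admissible.*
2. *For some $n$, $m$ and $k$, there is a normalized problem $(P)$ satisfying (SC), with position $i$ and $\mathcal U=\mathbb R^d$, such that $L_{\mathcal U}=\ell$ near zero.*

*If $\ell$ is admissible and $\ell(u)\ge c_0\|u\|^2$ near zero for some $c_0>0$, then one can take $k=i$. One can also arrange that the origin is the unique global minimizer of $f$ and that, for some $c_1>0$,*

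$$f(u+v)\ge c_1(\|u\|^2+\|v\|)\qquad\text{for all small }u\in\mathcal U\text{ and all }v\in\mathcal V .$$

*Proof.* Theorem 3.1 shows that the second statement implies the first. We prove the converse in four steps, assuming quadratic growth in the first three.

*Step 1: the family.* After decreasing $\vartheta$, we have $h\ge c_0$. Take $b$, $J$ and $S$ from Lemma 4.3, and apply Lemma 4.2 to

$$G=\{(h(t,s),S(t,s)):|t|\le\vartheta,\ s\in\mathbb S\}\subset\mathbb R\times S_{3d}.$$

Write $E(X)=(\mu(X),Y(X))$. For a constant $\kappa>0$, define on $\mathbb R^d\times S_\nu$ the affine maps

$$F(u,X)=\begin{pmatrix}-Y(X)&b(u)^T\\b(u)&-J(u)\end{pmatrix},$$

$$A(u,X)=\mu(X)I+\kappa\Big(X^{\oplus(i-1)}\oplus\big(T(X)\oplus F(u,X)\big)^{\oplus i}\Big).$$

By (4.2),

$$f(u,X):=\lambda_i(A(u,X))=\mu(X)+\kappa\Theta,\qquad \Theta:=\max\{\varrho(X),\lambda_1(F(u,X))\}\ge0 .$$

*Step 2: the partial minimum.* Let $u=ts$ with $|t|\le\vartheta$. Take $X=t^2X_\gamma$ for $\gamma=(h(t,s),S(t,s))$. Then $Y(X)=\Sigma(u)$, so $F(u,X)\preceq0$ and $\Theta=0$. Hence

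$$f(u,X)=\ell(u),\qquad\|X\|\le K\|u\|^2.\tag{4.5}$$

Now let $X$ be arbitrary. Lemma 4.2 gives $\tau\ge0$ and $(h',S')\in G$ with

$$|\mu(X)-\tau h'|\le K\Theta,\qquad\|Y(X)-\tau S'\|\le K\Theta,\qquad\|X\|\le K(\tau+\Theta).\tag{4.6}$$

Take the Schur complement in $\Theta I-F(u,X)\succeq0$. Since $J(u)\succeq\frac12I$,

$$Y(X)+\Theta I\succeq b(u)^T(J(u)+\Theta I)^{-1}b(u)\succeq\Sigma(u)-4\Theta\|b(u)\|^2I .$$

Together with (4.6) and $S'\succeq\varepsilon I$, this gives $(\tau+K_1\Theta)S'\succeq\Sigma(u)$. By Lemma 4.3, $(\tau+K_1\Theta)h'\ge\ell(u)$, and therefore

$$\mu(X)+K_2\Theta\ge\ell(u).$$

None of these constants depends on $\kappa$. Choose $\kappa\ge\max\{K_2,K+c_0\}$. Then $f(u,X)\ge\ell(u)$ for every $X$, with equality at the point in (4.5).

*Step 3: the decomposition and (SC).* The inequalities (4.6) use only $\varrho(X)\le\Theta$, so they hold for every $u\in\mathbb R^d$. They imply

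$$f(u,X)\ge\tau h'+(\kappa-K)\Theta\ge c_0(\tau+\Theta)\ge\frac{c_0}{K}\|X\|.\tag{4.7}$$

We have $A(0)\preceq0$ and $f(0)=0$, so $p=0$ and the position is $i$. The kernel of $A(0)$ is spanned by all coordinates except those of the blocks $J$. Hence the compression $H(u,X)$ does not depend on $u$.

Passing to directional derivatives in (4.7) gives $\lambda_i(H(u,X))\ge(c_0/K)\|X\|$. If $H(u,X)$ is scalar, applying this inequality to $\pm(u,X)$ shows that $X=0$. Thus

$$\mathcal U=\mathbb R^d\times\{0\},\qquad\mathcal V=\{0\}\times S_\nu,$$

and (SC) holds with $g=0$. Step 2 now shows that $L_{\mathcal U}=\ell$ near zero.

The growth estimate follows from (4.7) and $f(u,X)\ge\ell(u)$. For any $u\ne0$, the matrix $F(u,0)$ has a zero diagonal block and a nonzero off-diagonal block. It therefore has a positive eigenvalue, and $f(u,0)>0$. With (4.7), this proves that the origin is the unique global minimizer.

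*Step 4: general admissible functions.* Decrease $\vartheta$ so that $|\ell|\le\frac12$. For $\lambda<1$ put

$$\chi_u(\lambda)=\lambda+\frac{\beta^2\|u\|^2}{1-\lambda},\qquad\ell_+(u)=\chi_u(\ell(u)).$$

For large $\beta$, the function $\ell_+$ is admissible and grows quadratically. Let $A_+$, of order $n_+$, be the family constructed for it above. Set $k=dn_++i$ and

$$A(u,X)=\begin{pmatrix}A_+(u,X)&\beta u^T\otimes I_{n_+}\\\beta u\otimes I_{n_+}&I_{dn_+}\end{pmatrix}.$$

At the origin, the position is $i$ and the compression is that of $A_+$. Hence $\mathcal U$, $\mathcal V$ and (SC) are unchanged.

For $\lambda<1$, the lower block of $A(u,X)-\lambda I$ is positive definite, and its Schur complement is $A_+(u,X)-\chi_u(\lambda)I$. Counting positive eigenvalues gives

$$\lambda_k(A(u,X))\le\lambda\iff\lambda_i(A_+(u,X))\le\chi_u(\lambda).$$

For small $u$, it follows that $L_{\mathcal U}(u)\le\lambda$ if and only if $\chi_u(\ell(u))\le\chi_u(\lambda)$. Since $\chi_u$ is strictly increasing, $L_{\mathcal U}(u)=\ell(u)$. ∎

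**Remark 4.1.** The functions

$$\min\{u_1^2+2u_2^2,\ 2u_1^2+u_2^2\}\qquad\text{and}\qquad\|u\|^2+\|u\|^{1/2}|u_1|^{3/2}$$

are both $\mathcal U$-Lagrangians of $\lambda_2$ at a unique global minimizer. The first has concave kinks. The second is $C^1$, but its gradient is not Lipschitz on any neighborhood of zero in $\mathbb R^2$. In contrast, the scalar functions $u|u|$ and $|u|^{5/2}$ are not admissible, so under (SC) they occur for no eigenvalue.

**Remark 4.2.** Theorem 4.1 is false for $i=1$, even without (T). In that case $\varphi$ is sublinear, so $\varphi(C(u))$ is the maximum of a compact family of quadratic forms. It becomes convex after a multiple of $\|u\|^2$ is added. This excludes the first function in Remark 4.1.

## 5. An application

The same lifting describes all functions on a compact semialgebraic set that result from minimizing $\lambda_2$ over some of the variables.

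**Theorem 5.1.** *Let $\Omega\subset\mathbb R^d$ be nonempty, compact and semialgebraic. A function $\ell:\Omega\to\mathbb R$ can be written as*

$$\ell(y)=\min_v\lambda_2(A(y,v)),\qquad y\in\Omega,$$

*with an affine symmetric family $A$ and finitely many unconstrained variables $v$, if and only if $\ell$ is Lipschitz and semialgebraic.*

*Proof.* Such a minimum is semialgebraic. It is Lipschitz because $\lambda_2(A(y,v))$ is Lipschitz in $y$ uniformly in $v$.

Conversely, apply Lemma 4.2 to $G=\{(\ell(y),y,1):y\in\Omega\}$, and write $E=(\mu,\eta,\omega)$. Let $F(y,X)$ be diagonal with entries $\pm(\eta_j(X)-y_j)$ and $\pm(\omega(X)-1)$. Put

$$A(y,X)=\mu(X)I+\kappa\Big(X\oplus\big(T(X)\oplus F(y,X)\big)^{\oplus2}\Big).$$

By (4.2), $\lambda_2(A(y,X))=\mu(X)+\kappa\Theta$ with $\Theta=\max\{\varrho(X),\lambda_1(F(y,X))\}$. At $X=X_{(\ell(y),y,1)}$ this equals $\ell(y)$.

For arbitrary $X$, Lemma 4.2 gives $\tau\ge0$ and $y'\in\Omega$ with $\|E(X)-\tau(\ell(y'),y',1)\|\le K\Theta$. The last coordinate shows that $|\tau-1|\le(K+1)\Theta$. Since $G$ is bounded, the other coordinates give

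$$\|y-y'\|+|\mu(X)-\ell(y')|\le K_1\Theta .$$

As $\ell$ is Lipschitz, $\mu(X)\ge\ell(y)-K_2\Theta$. Any $\kappa\ge K_2$ completes the proof. ∎

**Remark 5.1.** The analogous statement for $\lambda_1$ and convex functions is false. Scheiderer [20] proved that some compact convex semialgebraic sets are not projections of solution sets of linear matrix inequalities. The distance to such a set, restricted to a box containing it, is convex, Lipschitz and semialgebraic. If it had the form $\min_v\lambda_1(A(y,v))$, its zero set would be such a projection.

## 6. Conclusions

Under strict complementarity, Theorems 3.1 and 4.1 determine how far the regularity theory of the $\mathcal U$-Lagrangian extends from leading to nonleading eigenvalues. Differentiability at the base point, the quadratic bound on the $\mathcal V$-minimizers and a 2-homogeneous second-order term survive. Beyond admissibility there is no restriction on the normalized germ. When $\dim\mathcal U\ge2$ and $n>2r$, the $\mathcal U$-Hessian is absent for almost every coupling, whatever the first-order data.

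Two questions remain. Our construction gives no bound on the order of the matrices, and we do not know which germs occur at a prescribed multiplicity. We also do not know whether a nonleading eigenvalue with $n\le2r$ and $\dim\mathcal U\ge2$ can have a positive definite $\mathcal U$-Hessian for a nonempty open set of couplings.
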